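# Min-Max Tree Covers of Graphs: One Short Proof for Both Versions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even, Garg, Könemann, Ravi and Sinha proved that the rooted and unrooted min-max tree cover problems can be approximated within $4+\varepsilon$, in time polynomial in the size of the graph and in $\log\frac1\varepsilon$. We give a shorter proof, in which one counting lemma settles both problems and no $\varepsilon$ appears. For undirected graphs with nonnegative edge weights, where the trees of a cover may overlap, it yields ratio $4$ in strongly polynomial time.

**Keywords:** Approximation Algorithms; Tree Covers; Cost Sharing; Parametric Search.

## 1 Introduction

Suppose that $k$ crews must visit all the sites of a network, and that the last crew should finish as early as possible. Up to a factor of two, the work of a crew is the weight of a tree that connects its sites. One is thus led to cover the nodes of a graph by $k$ trees, keeping the heaviest tree light. The problem is *rooted* if the crews have prescribed bases, and *unrooted* otherwise.

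**Previous and related work.** Even et al. [3] approximate both problems within $4$ for integral weights, and within $4+\varepsilon$ in time polynomial in the size of the graph and in $\log\frac1\varepsilon$ (their Theorems 3 and 4). They guess the optimum, cut a minimum spanning forest into pieces, and in the rooted case match the pieces to roots. Their proof has four parts:

- a cutting procedure that distinguishes light, medium and heavy subtrees;
- a lower bound for the rooted problem;
- a different lower bound for the unrooted problem;
- a case analysis that locates the scale of the optimum, contracts small edges, and ends in a binary search.

For the unrooted problem, Arkin, Hassin and Levin [1] reach ratio $4$ by a short argument that doubles spanning trees and cuts the resulting tours (see also [9, Section 4.1]). Khani and Salavatipour [6] reach ratio $3$ for that problem with a more involved algorithm. Nagamochi [8] obtains $3-\frac{2}{k+1}$ when all trees share one root. For an arbitrary set of roots, we know of no better ratio, and no simpler proof, than that of [3].

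**Our results and techniques.** We prove that both problems have a strongly polynomial $4$-approximation algorithm on undirected graphs with nonnegative weights. The algorithmic outline is that of [3]. The proof is shortened in three ways.

1. The two lower bounds become one statement: *any $s\ge1$ pieces meet more than $s$ optimal trees*. With roots, this gives Hall's condition. Without roots, the extra tree pays for what is left over after cutting.
2. Cutting becomes one rule, next-fit packing, applied at each node with the parent edge last.
3. The analysis of scales, the contractions and the binary search are all dropped. The algorithm answers its own questions about the optimum, which takes a few lines to justify and loses no $\varepsilon$.

The tools are not new. We charge each node the weight of its parent edge, which is Bird's cost-sharing rule for spanning trees [2, 4]. The exchange that bounds these charges is a one-tree form of the exchange in [3, Lemma 1]. The third step is Megiddo's parametric search [7], which Toledo [10] had already used with approximate oracles.

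The proof assumes only Hall's theorem and the textbook algorithms for minimum spanning trees, shortest paths and bipartite matching.

**Organization.** Section 2 fixes the terminology. Section 3 contains the algorithm and the whole proof. Section 4 lists two questions.

## 2 Problem definition

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ nodes and edge weights $w\ge0$. The weight $w(T)$ of a subgraph $T$ is the total weight of its edges. A *tree cover* is a family of trees of $G$ that together contain every node. The trees may overlap, and a single node counts as a tree. The *cost* of a cover is the weight of its heaviest tree.

**$k$-tree cover (unrooted).** An integer $k$ is given. A cover is feasible if it has at most $k$ trees.

**$R$-rooted tree cover.** A set $R\subseteq V$ is given. A cover is feasible if each tree contains a designated root from $R$, and different trees have different designated roots.

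In either problem we assume that a feasible cover exists. We fix one of minimum cost $B^*$ and call its members the *optimal trees*.

**$R$-forests.** An *$R$-forest* is a spanning forest with exactly one node of $R$ in each of its trees. We hang each tree from that node, and for $v\notin R$ we write $e_v$ for the edge from $v$ to its parent. Every graph in which all nodes are connected to $R$ contains an $R$-forest. A lightest one is found by identifying the nodes of $R$ and computing a minimum spanning tree.

## 3 Clustering into trees

### 3.1 Algorithm.

Algorithm Cover receives a guess $B\ge0$ for $B^*$. It cuts a forest at the threshold
$$\theta=B\ \text{ (rooted case)},\qquad \theta=2B\ \text{ (unrooted case)}.$$

---

**Algorithm 1** Cover$(B)$: fail, or return a feasible cover of cost at most $4B$.

1. Let $H=(V,\{e\in E:w(e)\le B\})$. *Rooted:* fail if some component of $H$ misses $R$. *Unrooted:* let $R$ consist of one node from each component of $H$.
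2. Let $M$ be a lightest $R$-forest of $H$.
3. Visit the nodes $v$, children before parents. Start with $L_v=\emptyset$. Add to $L_v$, one at a time, the edge sets $L_u$ of the children $u$ of $v$, and last, if $v\notin R$, the edge $e_v$. Whenever an addition makes $w(L_v)>\theta$, set $L_v$ aside as a *piece* and reset $L_v$ to $\emptyset$.
4. *Unrooted:* return the pieces and the trees $L_r$, $r\in R$, if there are at most $k$ in all. Otherwise fail.
5. *Rooted:* match all pieces to distinct roots, each piece to a root at distance at most $B$ from it in $G$. Fail if this is impossible. For each $r\in R$, return a spanning tree of the union of $L_r$ and, if $r$ is matched, its piece and a shortest path from $r$ to that piece.

---

We identify a tree with its edge set. For $r\in R$ we call the final set $L_r$ the *leftover* of $r$. An empty leftover stands for the one-node tree $r$.

### 3.2 Correctness and approximation ratio.

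Lemma 1 bounds the cost of the output. Lemma 2 is the counting statement, and Lemma 3 applies it to the two problems.

**Lemma 1** *If Cover$(B)$ does not fail, it returns a feasible cover of cost at most $4B$.*

**Proof** Since $e_v$ is added last, the set $L_v$ of a node $v\notin R$ ends up empty or containing $e_v$. By induction, every nonempty set added at a node is a subtree of $M$ through that node, and so is each union formed there. Each edge of $M$ is passed upward until it lies in a piece or a leftover. Thus the pieces and leftovers are edge-disjoint trees that cover $V$, and the output is feasible.

Each addition unites two sets of weight at most $\theta$. So a piece weighs at most $2\theta$, while a leftover weighs at most $\theta$. The cost is therefore at most $2\theta=4B$ in Line 4, and at most $\theta+2\theta+B=4B$ in Line 5. □

If $B\ge B^*$, all optimal trees lie in $H$. In particular, Line 1 does not fail.

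**Lemma 2** *If $B\ge B^*$, then the union of any $s\ge1$ pieces meets more than $s$ optimal trees.*

**Proof** Give each node $v\notin R$ the *charge* $p(v)=w(e_v)$, and give the nodes of $R$ charge $0$. We claim that the nodes of an optimal tree $T$ have total charge at most $\theta$.

Let $t$ be a node of $T$ of least depth in $M$. Delete from $M$ the parent edges of the other nodes of $T$, and then add the edges of $T$. The path from $t$ up to $R$ survives, because no proper ancestor of $t$ is in $T$. Every node can still follow parent edges until it reaches $R$ or $T$. So all nodes remain connected to $R$, and by the minimality of $M$ the deleted edges weigh at most $w(T)$. That is,
$$\sum_{v\in V(T)}p(v)\;\le\; w(T)+p(t)\;\le\; B+p(t).$$
In the rooted case $T$ meets $R$, so $t\in R$ and $p(t)=0$. In the unrooted case $p(t)\le B$. This proves the claim.

Now let $q$ optimal trees meet the $s$ pieces. Each edge of the pieces is $e_v$ for a different node $v$, and $v$ lies in one of these $q$ trees. Hence the pieces weigh at most $q\theta$ in total. They also weigh more than $s\theta$, so $q>s$. □

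**Lemma 3** *If $B\ge B^*$, then Cover$(B)$ does not fail.*

**Proof** *Rooted case.* An optimal tree that meets a piece has its root within distance $B$ of that piece. By Lemma 2, any $s$ pieces therefore have at least $s$ eligible roots among them. Hall's theorem [5] states that under this condition all pieces can be matched to distinct eligible roots.

*Unrooted case.* A component of $H$ with $s$ pieces contributes $s+1$ trees in Line 4. It also contains at least $s+1$ optimal trees, by Lemma 2 if $s\ge1$ and trivially if $s=0$. Summing over the components gives at most $k$ trees. □

### 3.3 Strongly polynomial algorithm.

We would like to run Cover$(B^*)$ without knowing $B^*$. Observe that Cover uses $B$ only to ask questions of the form "is $x\le B$?". Here $x$ is an edge weight (Line 1), the number $w(L_v)$ or half of it (Line 3), or a finite distance from a root to a piece (Line 5).

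Even if the answers are arbitrary, there are $O(n^2)$ questions, the run takes polynomially many steps, and any output is feasible. The last point holds because the first paragraph of the proof of Lemma 1 does not use weights.

The final algorithm is the following.

> Run Cover with $B$ unspecified. To answer "is $x\le B$?", make an ordinary call to Cover$(x)$, and say *yes* exactly when that call fails. Output the cheapest cover returned by any of these calls or by the main run.

**Theorem 1** *On undirected graphs with nonnegative edge weights, min-max $R$-rooted tree cover and min-max $k$-tree cover each have a strongly polynomial $4$-approximation algorithm.*

**Proof** If some call with $x\le B^*$ succeeds, its cover costs at most $4B^*$ by Lemma 1. Otherwise all calls with $x\le B^*$ fail, while all calls with $x>B^*$ succeed by Lemma 3. Then every answer is the true one for $B=B^*$, so the main run is an execution of Cover$(B^*)$. By Lemmas 3 and 1, it returns a cover of cost at most $4B^*$.

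There are $O(n^2)$ runs of Cover. Each needs at most a minimum spanning tree, one pass over a forest, shortest paths and a bipartite matching. Every weight or threshold that occurs is a sum of $O(n)$ edge weights, or half of such a sum. Hence the algorithm is strongly polynomial. □

In particular, Theorems 3 and 4 of [3] hold for every $\varepsilon>0$, with a running time that does not depend on $\varepsilon$.

## 4 Open questions

The search in Section 3.3 makes $O(n^2)$ calls to Cover, whereas binary search for ratio $4+\varepsilon$ needs only logarithmically many. Can ratio $4$ be reached with a polylogarithmic number of calls, independent of the weights, by an equally short argument?

In the rooted case, the bound $4B$ pays separately for a leftover, a path and a piece. We do not know whether a ratio below $4$ is attainable in polynomial time for an arbitrary set of roots.

## References

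[1] E. M. Arkin, R. Hassin and A. Levin. Approximations for minimum and min-max vehicle routing problems. *Journal of Algorithms* 59:1–18, 2006.

[2] C. G. Bird. On cost allocation for a spanning tree: a game theoretic approach. *Networks* 6:335–350, 1976.

[3] G. Even, N. Garg, J. Könemann, R. Ravi and A. Sinha. Min-max tree covers of graphs. *Operations Research Letters* 32:309–315, 2004. Statement numbers refer to the manuscript of November 19, 2003.

[4] D. Granot and G. Huberman. Minimum cost spanning tree games. *Mathematical Programming* 21:1–18, 1981.

[5] P. Hall. On representatives of subsets. *Journal of the London Mathematical Society* 10:26–30, 1935.

[6] M. R. Khani and M. R. Salavatipour. Improved approximation algorithms for the min-max tree cover and bounded tree cover problems. *Algorithmica* 69:443–460, 2014.

[7] N. Megiddo. Combinatorial optimization with rational objective functions. *Mathematics of Operations Research* 4:414–424, 1979.

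[8] H. Nagamochi. Approximating the minmax rooted-subtree cover problem. *IEICE Transactions on Fundamentals* E88-A:1335–1338, 2005.

[9] Z. Qiao, Y. Chen, G. Lin and X. Wang. Approximation algorithms for balanced spanning forest problem. arXiv:2611.39296, 2026.

[10] S. Toledo. Maximizing non-linear concave functions in fixed dimension. In *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 1992.
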